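# Strong mixing of time-ordered neighbors: the sharp exponent 1/2 under geometric mixing and bounded pair densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

List, in order of time, the observations of a stationary process whose covariate falls in a fixed ball. We ask how much mixing this sequence of neighbors inherits, the balls around a given center being indexed by their mass. Suppose that the process is geometrically strongly mixing and that a bounded pair-density condition holds on a range of balls. For almost every ball in that range, we prove that the strong mixing coefficient of the neighbors at lag $n$ is $O(n^{-1/2}\log^5 n)$. The exponent $1/2$ cannot be improved, even with independent covariates, and for a single ball no rate can be guaranteed. When the process is strongly mixing at an arbitrary rate, the same density condition gives strong mixing for all but countably many of these balls. For geometrically mixing series with a bounded conditional density, we also bound the coefficients in the shrinking balls relevant to $k$-NN autoregression.

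**Keywords:** nearest neighbor, $\alpha$-mixing, induced process, mixing rate, endogenous sampling.

**JEL:** C14 - C22.

## 1 Introduction

For independent data, the observations whose covariate falls in a given ball are again independent. Much of the theory of $k$ nearest neighbor ($k$-NN) regression rests on facts of this kind; see Stone (1977) and Mack (1981).

For dependent data the usual approach works on the original time axis, as in Yakowitz (1987), Yoshihara (1988), Boente and Fraiman (1989), and Gao, Hou and Lin (2026). Rakotomarolahy (2012) proposed a more direct route. The neighbors are arranged in order of time, the resulting sequence is claimed to inherit the mixing of the process (relation (2.35) there), and the central limit theorem of Peligrad and Utev (1997) is applied to it. Such a principle would make the whole limit theory of mixing sequences available for neighbors.

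The reason offered is that neighbors $n$ places apart in the list are at least $n$ time steps apart. This is not enough, because the identity of the $n$-th neighbor depends on everything in between. For example, let the $X_t$ be independent and uniform on $[0,1]$. Let $Y_t$ be a stationary fair sign that flips exactly when $X_t\le 1/2$. The process $(X_t,Y_t)$ is 1-dependent, yet the responses of the successive observations with $X_t\le1/2$ alternate forever.

The inheritance results known to us are of two kinds. Rates are available when the sampling times are independent of the process (Brandes, Curato and Stelzer, 2023). For sampling times determined by the process, the general tools are qualitative. Berbee (1986) identified periodicity as the obstruction to absolute regularity. Rosenblatt (1972) showed that a Cesàro form of strong mixing, together with mixing in the ergodic sense, implies strong mixing; see also Bradley (2005). Abadi and Saussol (2011) described the hitting and return times of rare sets. We know of no mixing rate for the sequence of visits of a general strongly mixing process.

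Our main result gives such a rate for typical balls. Under geometric mixing and a pair-density condition, it is $n^{-1/2}$ up to logarithms. We show that the exponent is sharp. In particular, the summability needed to apply Peligrad and Utev's theorem can fail for a whole interval of balls.

Section 2 defines the sequence of neighbors, proves the rate and its optimality, and treats arbitrary mixing rates. Section 3 turns to the small balls of $k$-NN autoregression. Section 4 concludes.

## 2 The sequence of neighbors

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary with values in $\mathbb R^d\times\mathbb R$. Its strong mixing coefficient is
$$\alpha(m)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(Z_t,t\le0),\ B\in\sigma(Z_t,t\ge m)\}.$$
We always assume $\alpha(m)\to0$. The coefficient $\beta(m)\ge\alpha(m)$ is the total variation distance between the joint law of $(Z_t)_{t\le 0}$ and $(Z_t)_{t\ge m}$ and the product of their laws.

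Fix a center $x$ such that $|X_0-x|$ has a continuous distribution function. Let $U_t$ be the value of that function at $|X_t-x|$. Then $U_t$ is uniform on $[0,1]$, and $U_t\le r$ means that $X_t$ lies in the ball of mass $r$. Call such a time a *visit*, and number the visits
$$\dots<T_{-1}<T_0\le0<T_1<\dots$$
The *sequence of neighbors* is $V_j=Z_{T_j}$. Under $P_r=P(\cdot\mid U_0\le r)$, the shift $S$ to the next visit is measure preserving and ergodic. We write $\alpha_r(n)$ for the strong mixing coefficient of $(V_j)$ under $P_r$. It is nonincreasing in $n$.

We use two standard facts. Splitting according to the value of $T_0$ gives, for bounded $\Psi$,
$$E[\Psi(V);\,T_0>-\ell]=r\,E_r[\Psi(V)\min(T_1,\ell)].\tag{2.1}$$
In particular the law of $V$ under $P$ is absolutely continuous with respect to its law under $P_r$. Next, let $\xi_1,\dots,\xi_p$ be complex variables depending on successive time intervals at distance at least $m$ from each other. Then (Volkonskii and Rozanov, 1959)
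$$\Big|E\prod\xi_i-\prod E\xi_i\Big|\le16(p-1)\,\alpha(m)\prod\|\xi_i\|_\infty,\tag{2.2}$$
and 16 may be replaced by 4 for real variables.

For a function $g$ of a one-sided sequence, put $g_j=g(V_j,V_{j+1},\dots)$. Given $m$, let $\nu$ be the number of visits in $[1,m-1]$. For $j\ge1$, the variable $g_{j+\nu}$ is a function of $(Z_t)_{t\ge m}$ and has the same $P$-law as $g_j$. Mixing therefore controls $g_{j+\nu}$. The difficulty is to compare it with $g_j$.

### 2.1 The rate for typical balls

Our one regularity condition limits near ties between distances.

**Assumption 2.1.** There are $r_0\in(0,1]$ and $K\ge1$ such that $P(U_0\in J,\,U_t\in J)\le K|J|^2$ for all $t\ge1$ and all intervals $J\subset[0,r_0]$.

In this subsection, $C$ denotes constants depending only on $K$.

**Theorem 2.1.** *Under Assumption 2.1, if $n\ge2$ and $\alpha(m)\le n^{-15}$, then*
$$\sup_{0<\rho\le r_0}\ \frac1\rho\int_0^\rho\alpha_r(n)^2\,dr\le C\,\frac{m^5\log^3n}{n}.\tag{2.3}$$

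**Corollary 2.1.** *Under Assumption 2.1, for almost every $r\le r_0$:*

*(i) if $\alpha(m)$ decays geometrically, then $\alpha_r(n)=O(n^{-1/2}\log^5n)$;*

*(ii) if $\alpha(m)=O(m^{-a})$, then $\alpha_r(n)=O(n^{-1/2+38/a})$.*

The proof rests on the following idea. Dependence between distant neighbors has to pass through the number $N$ of visits between them, hence through the characters $e^{i\theta N}$. For a single ball these characters cannot be controlled. For two close balls, the quotient of the characters essentially counts visits to a thin shell, and that count is nearly Poisson. The quantities attached to different balls are thus almost orthogonal, and Bessel's inequality bounds their means on average.

A first lemma handles very small balls.

**Lemma 2.1.** *Under Assumption 2.1, $\alpha_r(1)^2\le C(\alpha(m)+mr)$ for all $r\le r_0$ and $m\ge1$.*

*Proof.* Let $f$ be a function of $(V_j)_{j\le0}$ with $|f|\le1$ and $E_rf=0$, and let $0\le g\le1$. Put $\tilde f=f\,1\{T_0>-\ell\}$. Since $P_r(T_1<\ell)\le K\ell r$, relation (2.1) gives
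$$|E\tilde f|\le K(\ell r)^2,\qquad |E_r[fg_1]|\le K\ell r+\frac{|E[\tilde fg_1]|}{\ell r}.$$
Replacing $g_1$ by $g_{1+\nu}$ costs at most $P(\nu>0)\le mr$. Hence $|E[\tilde fg_1]|\le|E\tilde f|+4\alpha(m)+mr$, and
$$\alpha_r(1)\le2K\ell r+\frac{4\alpha(m)+mr}{\ell r}.$$
Take $\ell=\lceil(\alpha(m)+mr)^{1/2}/r\rceil$. ∎

The second lemma is the estimate for thin shells. Its first step adapts the methods of Chen (1975) and Tikhomirov (1980).

**Lemma 2.2.** *There is an absolute constant $\eta\in(0,1/64]$ with the following property. Suppose Assumption 2.1 holds. Let $J\subset[0,r_0]$ be an interval of length $h>0$, let $|z|=1$ with $\sigma=|z-1|>0$, and let $\omega$ be a function with $|\omega|=1$ and $|\omega-1|\le\delta$. Put*
$$\zeta_t=\omega(U_t)\,z^{1\{U_t\in J\}},\qquad \ell=\lceil4/(h\sigma^2)\rceil,$$
*and suppose that*
$$m\delta\le\eta\sigma,\qquad Kmh\le\eta,\qquad\ell\,\alpha(m)\le\eta.$$
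*Let $B\ge1$ and let $\Lambda$ be an interval of at least $(2B+1)\ell$ integers. If $F$ and $G$ are bounded by 1 and depend respectively on times before and after $\Lambda$, then*
$$\Big|E\Big[FG\prod_{t\in\Lambda}\zeta_t\Big]\Big|\le C\big(2^{-B}+4^B\alpha(m)\big).$$

*Proof.* Note that $\ell\ge1/h\ge m$ and $4\le\ell h\sigma^2\le8$.

*One block.* Let $I_t=1\{U_t\in J\}$. For $s\in[0,1]$ put
$$\zeta_t(s)=\omega(U_t)\big(1+s(z-1)I_t\big),\qquad\Phi(s)=E\prod_{t=1}^\ell\zeta_t(s).$$
Then $|\zeta_t(s)|\le1$, $|\zeta_t(s)-1|\le\delta+\sigma I_t$, and
$$\Phi'(s)=(z-1)\sum_{t=1}^\ell E\Big[I_t\,\omega(U_t)\prod_{u\ne t}\zeta_u(s)\Big].$$
Let $R_t$ be the product of the $\zeta_u(s)$ with $1\le u\le \ell$ and $|u-t|\ge m$. By Assumption 2.1, the $t$-th expectation is within $2mh(\delta+K\sigma h)$ of $E[I_tR_t]$. By (2.2), $E[I_tR_t]$ is within $48\alpha(m)$ of $hER_t$. Finally, $ER_t$ is within $2m(\delta+\sigma h)$ of $\Phi(s)$. Therefore
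$$|\Phi'(s)-\ell h(z-1)\Phi(s)|\le\ell\sigma\big(8\eta h\sigma+48\alpha(m)\big)\le160\,\eta.$$
The real part of $\ell h(z-1)$ is $-\ell h\sigma^2/2\le-2$. So $|\Phi(1)|\le e^{-2}+160\eta\le1/4$ for $\eta$ small.

*Many blocks.* Place in $\Lambda$, alternately and contiguously, $B+1$ gaps of length $m$ and $B$ blocks of length $\ell$. Absorb the remaining factors into $F$ and $G$. Write the product over the $i$-th gap as $1+\Delta_i$. Then $|\Delta_i|\le2$ and $E|\Delta_i|\le m(\delta+\sigma h)\le4\eta$.

Expand $\prod_i(1+\Delta_i)$, and consider a term in which $p$ gaps contribute their $\Delta_i$. Use (2.2) to factorize its expectation at all the other gaps. At least $B-2p$ blocks are then isolated, and each contributes a factor of modulus at most $1/4$. Every other factor is bounded by the expectation of the product of its $|\Delta_i|$. That expectation factorizes in turn, because $\ell\ge m$. The term is thus at most
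$$4^{2p-B}(4\eta)^p+CB\,2^p\alpha(m).$$
Summing over all sets of gaps gives $4^{-B}(1+64\eta)^{B+1}+CB\,3^{B+1}\alpha(m)$. ∎

**Proof of Theorem 2.1.** We may assume that $n$ is large and $m\le n/8$, since otherwise (2.3) is trivial. For $r\le1/n$, Lemma 2.1 gives $\alpha_r(n)^2\le Cm/n$. By dyadic decomposition it remains to prove
$$\int_{\rho/2}^\rho\alpha_r(n)^2dr\le C\rho\,\frac{m^5\log^3n}{n},\qquad 1/n\le\rho\le r_0.\tag{2.4}$$

*Step 1: Fourier representation.* For each $r\in[\rho/2,\rho]$, choose a $P_r$-centered indicator $f$ of an event of $(V_j)_{j\le0}$ and an indicator $g$ such that $|E_r[fg_n]|\ge\alpha_r(n)/2$. Taking the first suitable pair from a countable generating algebra makes the choice measurable in $r$.

Put $F_r=f\,1\{U_0\le r\}$. Since $EF_r=0$, we have $|E[F_rg_{n+\nu}]|\le4\alpha(m)$.

Let $T=\lfloor n/(2\rho)\rfloor$, so that $n/(4\rho)\le T\le n^2$. Let $N$ be the number of visits in $[m,T]$. Then $EN\le n/2$ and $\operatorname{Var}N\le2mTr+T^2\alpha(m)\le2mn$. As $\nu\le n/8$, Chebyshev's inequality gives
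$$P(U_0\le r,\ \nu+N\ge n)\le Crm/n+\alpha(m).$$

The polynomial
$$\Gamma_r(\theta)=\sum_{j=1}^ng_{\nu+N+j}\,e^{-ij\theta}$$
depends only on times after $T$, and $|\Gamma_r|\le n$. For a function $\chi$ on the circle define
$$H_r^\chi=F_r\int_{-\pi}^\pi\chi(\theta)\,(e^{-i\nu\theta}-1)\,e^{i(n-N)\theta}\,\Gamma_r(\theta)\,\frac{d\theta}{2\pi}.$$
For $\chi=1$ the integral is always bounded by 1, and it equals $g_n-g_{n+\nu}$ when $\nu+N<n$. Hence, for any finite partition of unity,
$$\frac r2\,\alpha_r(n)\le\sum_\chi|EH_r^\chi|+\frac{Crm}{n}.\tag{2.5}$$

*Step 2: frequency bands.* Put $s(\theta)=\max(|e^{i\theta}-1|,n^{-1/2})$. In the variable $\int d\theta/s(\theta)$, the circle has length $O(\log n)$ and $\log s$ is 1-Lipschitz. Choose knots equally spaced in this variable, with step between $\eta/(20m)$ and $\eta/(10m)$. Use the corresponding piecewise linear hat functions as the partition of unity. There are at most $Cm\log n$ of them.

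Fix a hat $\chi$ and drop it from the notation. Let $w$ be the length of its support and $s$ the minimum of $s(\theta)$ there. Then $s(\theta)\le2s$ on the support, $w\le\eta s/m$, and $|\chi'|\le C/w$.

The function $\psi(\theta)=\chi(\theta)(e^{-i\theta}-1)$ satisfies $|\psi|\le2s$ and $|\psi'|\le Cs/w$. By Cauchy–Schwarz and Parseval,
$$\sum_j|\hat\psi(j)|\le\Big(\sum_j\frac1{1+w^2j^2}\Big)^{1/2}\big(\|\psi\|_2^2+w^2\|\psi'\|_2^2\big)^{1/2}\le Cs.$$
Now $e^{-i\nu\theta}-1=(e^{-i\theta}-1)\sum_{0\le j<\nu}e^{-ij\theta}$, and the coefficients of $\Gamma_r$ are bounded by 1. It follows that $|H_r|\le Cs\,\nu\,1\{U_0\le r\}$. Using $\nu^2\le m\nu$ and Assumption 2.1, we obtain
$$E|H_r|^2\le Cs^2m^2\rho^2.\tag{2.6}$$

We claim that
$$\int_{\rho/2}^\rho|EH_r|^2dr\le C\,\frac{m^3\rho^3\log n}{n}.\tag{2.7}$$
If $s=n^{-1/2}$, this follows from (2.6). From now on suppose $s>n^{-1/2}$, so that $|e^{i\theta}-1|\ge s$ on the support of $\chi$.

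*Step 3: orthogonality.* Let $B=\lceil5\log_2n\rceil$ and $h_0=32B/(Ts^2)$. Consider $r<r'$ with $h_0\le r'-r\le\eta/(Km)$.

The quantity $E[H_r\overline{H_{r'}}]$ is a double integral over $\theta,\theta'$ in the support of $\chi$. Its integrand is the expectation of a product of three terms. The first is bounded by 4 and depends on times before $m$. The second is bounded by $n^2$ and depends on times after $T$. The third is
$$\prod_{t=m}^Te^{i(\theta'-\theta)1\{U_t\le r\}}\,\big(e^{i\theta'}\big)^{1\{r<U_t\le r'\}}.$$

Apply Lemma 2.2 with $J=(r,r']$, $z=e^{i\theta'}$ and $\delta=w$. Here $\sigma\ge s$, so $m\delta\le\eta\sigma$. Also $m\le\ell\le8/(h_0s^2)=T/(4B)$. Hence $[m,T]$ is long enough, and $\ell\alpha(m)\le\eta$. We obtain
$$|E[H_r\overline{H_{r'}}]|\le Cn^2\big(n^{-5}+n^{10}\alpha(m)\big)\le Cn^{-3}.\tag{2.8}$$

*Step 4: Bessel's inequality.* Split $[\rho/2,\rho]$ into at most $Cm$ intervals $I$ of length at most $\eta/(Km)$. For $a\in L^2(I)$,
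$$\Big|\int_Ia(r)\,EH_r\,dr\Big|^2\le E\Big|\int_Ia(r)H_r\,dr\Big|^2\le\|a\|_2^2\ \sup_{r\in I}\int_I|E[H_r\overline{H_{r'}}]|\,dr'.$$
Use (2.6) when $|r-r'|<h_0$ and (2.8) otherwise. Since $\rho\ge1/n$, this gives
$$\int_I|EH_r|^2dr\le Ch_0s^2m^2\rho^2+C\rho n^{-3}\le C\,\frac{m^2\rho^3\log n}{n}.$$
Summing over $I$ proves (2.7). Minkowski's inequality in (2.5), over the at most $Cm\log n$ hats, then gives (2.4). ∎

**Proof of Corollary 2.1.** In case (i) take $m$ of order $\log n$. By (2.3), the series $\sum_j2^jj^{-10}\alpha_r(2^j)^2$ is integrable on $(0,r_0]$, hence finite almost everywhere. Monotonicity in $n$ concludes. Case (ii) is the same with $m$ of order $n^{15/a}$ and weights $2^{j(1-76/a)}$. ∎

### 2.2 Optimality

The passage from a geometric rate to $n^{-1/2}$ is unavoidable, and so are the exceptional balls.

**Theorem 2.2.** *For every sequence $b_n\to0$ there is a strictly stationary process $(X_t,Y_t)$ in $[0,1]^2$, with $X_t$ independent and uniform and with $\beta(m)\le9\cdot3^{-m}$, such that at the center $x=0$:*

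*(i) $\inf_{1/3\le r\le2/3}\alpha_r(n)\ge b_n/\sqrt n$ for infinitely many $n$;*

*(ii) $\alpha_{1/2}(n)\ge b_n$ for infinitely many $n$.*

Here $U_t=X_t$, and Assumption 2.1 holds with $K=r_0=1$. If $b_n=1/\log(n+1)$, then (i) and monotonicity give $\sum_n\alpha_r(n)=\infty$ for every $r\in[1/3,2/3]$.

The construction stores, in a single sign, a little information about the parity of the number of visits to each of many balls. It uses the majority encoding known from random access codes (Ambainis et al., 2009).

**Proof of Theorem 2.2.** *Construction.* Odd integers $L_1<L_2<\dots$ will be chosen successively. Put $\varepsilon_1=1$ and $\varepsilon_k=3^{-L_{k-1}}$. An odd level $k$ has the $L_k$ thresholds $r_i=1/3+i/(3L_k)$, $1\le i\le L_k$. An even level has the single threshold $1/2$.

Let the $U_t$ be independent and uniform. Independently of everything else, each time carries a *mark* of level $k$ with probability $\varepsilon_k/L_k$. A mark at time $a$ has a *key*, made of independent fair signs $\xi_i(a)$, one for each threshold of its level. It also has a *check sign*, defined as follows.

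Two consecutive marks of level $k$, at times $a<b$, are *linked* if $b-a\le L_k$. In that case the check sign at $b$ is the majority over $i$ of the signs
$$\xi_i(a)\,(-1)^{\#\{a<t<b:\ U_t\le r_i\}}.\tag{2.9}$$
A mark with no linked predecessor receives a fresh fair check sign.

Each time carries finitely many marks. Let $Y_t\in[0,1]$ encode their levels, keys and check signs, and let $X_t=U_t$.

*Mixing of the process.* Fix $m$. Call the first mark of each level at a time $\ge m$ *leading*. Say that a level *spans* if its leading mark is linked to a mark at a time $\le0$. The future $(Z_t)_{t\ge m}$ is determined by the leading check signs and the independent ingredients attached to times $\ge m$.

Condition on the following data:

- all ingredients at times $\le0$ and $\ge m$, except the fresh signs of leading marks;
- the positions of all marks;
- the set of times $0<t<m$ with $U_t\notin[1/3,2/3]$.

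Let $\mathcal E$ be the event that this last set is nonempty and at most one level spans. We show that on $\mathcal E$ the leading check signs are conditionally independent and fair.

For a level that does not span, the sign is either fresh or an odd function of a key located in $(0,m)$. These signs are independent and fair even when all the $U_t$ are given as well. For the spanning level, replace $U_t$ by $1-U_t$ at the first time of the nonempty set. This preserves the conditional law and reverses every sign in (2.9), hence their majority.

So the joint law of past and future is within $P(\mathcal E^c)$ of a product law, and $\beta(m)\le2P(\mathcal E^c)$. If two levels span and $k$ is the higher one, then $L_{k-1}\ge m$ and there is a mark of level $k$ in $(-L_k,0]$. Therefore
$$P(\mathcal E^c)\le3^{1-m}+\sum_{k:\,L_{k-1}\ge m}\varepsilon_k\le\tfrac92\,3^{-m}.$$

*Dependence of the neighbors.* Fix a level $k$, and write $L=L_k$ and $n=\lfloor L/20\rfloor$. If $k$ is odd, take any $r\in[1/3,2/3]$ and a threshold $r_i\in[r,r+1/(3L)]$. If $k$ is even, take $r=r_i=1/2$.

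Let $j\le0$ be the last index, and $j'\ge n$ the first index, of a neighbor carrying a mark of level $k$. Put $a=T_j$, $b=T_{j'}$ and
$$f=(-1)^j\xi_i(a),\qquad g=(-1)^{j'-1}\times(\text{check sign at }b).$$
These are functions of $(V_l)_{l\le0}$ and $(V_l)_{l\ge n}$ respectively, and $E_rf=0$.

Condition on all the $U_t$ and all mark positions. The mean of $fg$ is zero unless $a$ and $b$ are linked. If they are linked, it equals
$$\iota\,(-1)^{\#\{a<t<b:\ r<U_t\le r_i\}},$$
because exactly $j'-j-1$ visits lie between them. Here $\iota$ is the correlation of a majority with one of its votes. It equals 1 for even $k$, and $\binom{L-1}{(L-1)/2}2^{1-L}\ge c/\sqrt L$ for odd $k$. The letter $c$ denotes positive absolute constants.

Now condition only on the visit times and the mark positions, which determine $a$ and $b$. The non-visits fall in $(r,r_i]$ independently, each with probability at most $1/L$. On the linked event, the last sign therefore has mean at least $(1-2/L)^L\ge1/10$, for $L\ge 9$.

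The marks at $a$ and $b$ are linked if $T_n\le L/4$ and $[-L/2,L/2]$ contains exactly two marks of level $k$, both at visits, one in $[-L/2,-1]$ and one in $(L/4,L/2]$. For large $L$ this event has probability at least $c\varepsilon_k^2$, uniformly in $r$. Hence
$$\alpha_r(n)\ge\tfrac14E_r[fg]\ge c\,\iota\,\varepsilon_k^2.$$
Since $\varepsilon_k$ is fixed before $L_k$ and $b_n\to0$, a large enough $L_k$ gives (i) at odd levels and (ii) at even levels. ∎

### 2.3 Arbitrary mixing rates

Without a rate on $\alpha$, a qualitative statement remains. Its first part is a close relative of the theorems of Rosenblatt (1972) and Berbee (1986). We prove it directly. The second part bounds the exceptional set.

**Theorem 2.3.** *Let $(Z_t)$ be strongly mixing.*

*(i) For every $r$, either $\alpha_r(n)\to0$, or $e\circ S=\lambda e$ for some unimodular function $e$ of $V$ and some root of unity $\lambda\ne1$.*

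*(ii) Under Assumption 2.1, $\alpha_r(n)\to0$ for all but countably many $r\le r_0$.*

We use the covariance inequality of Dehling and Philipp (1982). If $\xi$ and $\xi'$ take values in the unit ball of a real Hilbert space and depend on times $\le0$ and $\ge m$ respectively, then
$$|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le10\,\alpha(m).\tag{2.10}$$

**Lemma 2.3.** *Let $f^{l}$ and $g^{l}$ be uniformly bounded functions of $(V_j)_{j\le0}$ and $(V_j)_{j\ge n_l}$ respectively, where $n_l\to\infty$. If $f^l\to0$ weakly in $L^2(P_r)$, then $E_r[f^lg^l]\to0$.*

*Proof.* Otherwise we may assume that the functions are real, bounded by 1, and satisfy $E_r[f^lg^l]\ge c>0$. Fix $m$, $M>m/c$ and $L$. By weak convergence, choose $L$ indices with $n_l>M$ and $|E_r[f^lf^{l'}]|\le1/L$ for $l\ne l'$. Form the $L\times M$ matrices
$$A_{lj}=\frac{f^l\circ S^{-j}}{\sqrt{LM}},\qquad B_{lj}=\frac{g^l\circ S^{\nu-j}}{\sqrt{LM}},\qquad1\le j\le M.$$
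They depend on times $\le0$ and $\ge m$ respectively. The matrices $\mathsf A=(AA^\top)^{1/2}$ and $\mathsf B=(BB^\top)^{1/2}$ have Hilbert–Schmidt norm $\|\cdot\|$ at most 1.

The sum $\Sigma=\sum_l\sum_{j\le M-\nu}A_{lj}B_{l,j+\nu}$ has $P_r$-mean at least $c-m/M$. By polar decomposition, $\Sigma=\operatorname{tr}(\mathsf A\mathsf BW)$ for a random contraction $W$. Thus
$$\Sigma^2\le\|\mathsf A^{1/2}\mathsf B^{1/2}\|^2\,\|\mathsf B^{1/2}W\mathsf A^{1/2}\|^2\le\operatorname{tr}(\mathsf A\mathsf B).$$
This is a known inequality for quantum fidelity; see Audenaert et al. (2008). Applying (2.10) to $\mathsf A1\{U_0\le r\}$ and $\mathsf B$ gives
$$(c-m/M)^2\le\|E_r\mathsf A\|+10\,\alpha(m)/r.$$

Let $\mathsf A'$ be an independent copy of $\mathsf A$ under $P_r$. Since $\mathsf A$ has rank at most $M$,
$$\|E_r\mathsf A\|^2=E\operatorname{tr}(\mathsf A\mathsf A')\le\sqrt M\,\big(E\|\mathsf A\mathsf A'\|^2\big)^{1/2}=\sqrt M\,\|E_r[AA^\top]\|\le\sqrt{2M/L}.$$
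Letting $L$, then $M$, then $m$ tend to infinity gives $c=0$. ∎

**Proof of Theorem 2.3.** (i) An eigenfunction $e$ of $S$ on $\sigma(V)$ may be taken unimodular, by ergodicity. It is measurable for both tail fields of $V$. Indeed, approximate it by a function of finitely many coordinates, shift that function, and divide by the corresponding power of the eigenvalue.

An infinite orthonormal family of eigenfunctions would contradict Lemma 2.3, with $f^l=e_l$ and $g^l=\bar e_l$. So the eigenvalues form a finite group of roots of unity. Suppose this group is trivial. Then $S$ is weakly mixing on $\sigma(V)$.

Let $f$ be a bounded centered function of $(V_j)_{j\le0}$, and let $f^*$ be its conditional mean given the future tail field. Along a subsequence, $f\circ S^{-l}\to0$ weakly. Lemma 2.3 with $g^l=f^*\circ S^{-l}$ gives $f^*=0$. By reverse martingale convergence, $E_r[f\mid V_j,\,j\ge n]\to0$ in $L^1$.

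Finally, take a centered indicator $f^n$ and an indicator $g^n$ whose covariance is at least $\alpha_r(n)/2$ in modulus. Along a subsequence, $f^n$ has a weak limit $f$. The lemma gives $E_r[(f^n-f)g^n]\to0$, and the preceding paragraph gives $E_r[fg^n]\to0$. By monotonicity, $\alpha_r(n)\to0$.

(ii) Suppose that $r$ and $r'=r+h\le r_0$ share an eigenvalue $\lambda\ne1$. Evaluate the two eigenfunctions on the neighbors numbered from time $t$, and let $\psi_t$ be their quotient. By (2.1), this defines a stationary unimodular process under $P$. Each $\psi_t$ is a function of the times $\le t$, and also of the times $>t$. Moreover
$$\psi_t=\lambda^{D_t}\psi_0,\qquad D_t=\#\{1\le u\le t:\ r<U_u\le r'\}.$$
Applying (2.2) to $\psi_0$ and $\bar\psi_{m-1}$ gives $\operatorname{Var}\psi_0\le2mh+16\alpha(m)$.

For small $h$ and $\ell=\lfloor1/(2Kh)\rfloor$,
$$P(D_\ell=1)\ge ED_\ell-E[D_\ell(D_\ell-1)]\ge\ell h-K\ell^2h^2\ge1/(8K).$$
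Therefore
$$\frac{|\lambda-1|^2}{8K}\le E|\psi_\ell-\psi_0|^2\le8mh+64\,\alpha(m).$$
Fixing a large $m$ bounds $h$ from below. So each root of unity other than 1 occurs for finitely many $r$, and (ii) follows from (i). ∎

**Remark 2.1.** Assumption 2.1 holds if the density of $X_0$ is bounded below on the ball of mass $r_0$ and the densities of $(X_0,X_t)$ are bounded uniformly in $t$.

**Remark 2.2.** The assumption also covers delay vectors of a real series whose conditional density given the past is bounded. Suppose that $x$ has distinct coordinates and that the density of $X_0$ is bounded below near $x$. For small $r_0$, two overlapping windows cannot both lie in the ball. Disjoint windows have a bounded joint density, as in Remark 2.1.

**Remark 2.3.** The order $1/n$ in (2.3) is attained at every lag by the example of the introduction. For $1/2\le r\le1/2+1/(8n)$, the responses of $V_0,\dots,V_n$ alternate with probability at least $3/4$. Hence $\alpha_r(n)\ge1/8$ on that interval.

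## 3 Application to nearest neighbor autoregression

With sample size $n_*$ and $k=[n_*^Q]$, $0<Q<1$, the relevant ball has mass $r=k/n_*\to0$, and only lags up to $k$ matter. In this range there is a bound for every ball.

**Theorem 3.1.** *Suppose that $P_r(U_{t_1}\le r,\dots,U_{t_b}\le r)\le q^b$ for all $b\ge1$ and $0<t_1<\dots<t_b$. Then, for all $m,n\ge1$,*
$$\alpha_r(n)\le2\,(8mq)^n+6\,(2m)^n\,\alpha(m)/r.$$

**Corollary 3.1.** *Let $(\xi_t)$ be a stationary, geometrically strongly mixing real series whose conditional density given its past is bounded. Put $X_t=(\xi_{t-d+1},\dots,\xi_t)$ and $Y_t=\xi_{t+1}$. Suppose that the density of $X_0$ is bounded below near $x$. Then, with $r=k/n_*$ as above and for every $a\ge0$,*
$$\sum_{n=1}^kn^a\alpha_r(n)\to0\qquad\text{as }n_*\to\infty.$$

**Proof of Theorem 3.1.** We may assume that $\lambda=8mq<1$. Let $|g|\le1$ with $E_rg_0=0$. For a bounded function $f$ of $(Z_t)_{t\le0}$ put
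$$c_f(j)=E_r[fg_j],\qquad u(j)=Eg_j,\qquad\mathcal Lf=\sum_{i\ge1}(f\circ S^{-i})\,1\{T_{-i}>-m\}.$$
For a sequence $c$, write $Dc(j)=c(j-1)-c(j)$. We have the telescoping identity
$$g_j=g_{j+\nu}+\sum_{i\ge1}1\{T_i<m\}\,(g_{j+i-1}-g_{j+i}).$$
Multiply by $f$ and take $E_r$. Apply mixing to the first term, and shift the $i$-th term of the sum by $S^{-i}$. For $j\ge1$ this gives
$$|c_f(j)-E_r[f]\,u(j)-Dc_{\mathcal Lf}(j)|\le4\|f\|_\infty\,\alpha(m)/r.\tag{3.1}$$

Let $|f|\le1$. The function $\mathcal L^b1$ counts chains of $b+1$ visits ending at 0 with spacings below $m$. Hence $\|\mathcal L^bf\|_\infty\le m^b$ and $E_r|\mathcal L^bf|\le(mq)^b$. Put $\epsilon=4(2m)^n\alpha(m)/r$. Iterating (3.1) $j$ times gives, for $1\le j\le n$,
$$|c_f(j)-E_r[f]\,u(j)|\le\sum_{b=1}^{j-1}(mq)^b|D^bu(j)|+(2mq)^j+\epsilon.\tag{3.2}$$

Let $M=\max_{1\le j\le n}|u(j)|/(\lambda^j+\epsilon)$. Then $|D^bu(j)|\le(2/\lambda)^bM(\lambda^j+\epsilon)$. So the right side of (3.2) is at most $(M/3+1)(\lambda^j+\epsilon)$.

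For $f=1$ we have $c_f=0$, which gives $M\le M/3+1$, that is, $M\le3/2$. For centered $f$ we conclude that $|c_f(n)|\le\frac32(\lambda^n+\epsilon)$. ∎

**Proof of Corollary 3.1.** The ball of mass $r$ has radius $O(r^{1/d})$. Each further visit forces a new value of $\xi$ into an interval of that order of length. So Theorem 3.1 applies with $q=O(r^{1/d})$.

Fix an integer $\kappa$ such that $k^{a+1}r^\kappa\to0$. Take $m=O(\log(1/r))$ with $\alpha(m)\le r^{\kappa+2}$. Then $\alpha_r(1)\to0$ and $\alpha_r(d\kappa+1)=O(r^\kappa)$. The first bound handles the terms with $n\le d\kappa$, and the second handles the others. ∎

## 4 Conclusion

Under the pair-density condition, the time-ordered neighbors of a strongly mixing process are strongly mixing for all but countably many balls. Their rate can be much slower than that of the process. For geometric mixing, the best exponent that can be guaranteed for almost every ball is $1/2$, and nothing can be guaranteed for a prescribed ball. Under the hypotheses of Corollary 3.1, summability holds over the lags that $k$-NN autoregression uses.

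All these statements concern deterministic balls. They do not assert mixing when the radius is the random distance to the $k$-th neighbor. The powers of the logarithm in Theorem 2.1 have not been optimized, and the sharp exponent under polynomial mixing remains open.
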